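# SPLINE PROJECTION KERNELS OF INFINITE ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far the bias of the spline projection density estimator of order $d\ge2$ can be reduced, at one prescribed point, by moving the knots. For knots whose gaps are asymptotic to $c|j|^{\alpha-1}$ there is an explicit threshold $\alpha_d$, equal to 1.33816, 1.20023 and 1.14287 (to five decimals) for linear, quadratic and cubic splines. If $\alpha>\alpha_d$, such knots can be chosen so that the kernel reproduces every polynomial at the point. If $\alpha<\alpha_d$, they cannot. For arbitrary knots with $\xi_j=O(|j|^\alpha)$, this is impossible when $\alpha<2d/(2d-1)$, a number within $O(9^{-d})$ of $\alpha_d$. The same two numbers enclose the power of $\log n$ in the best pointwise risk, over all nonrandom knots, for a class of analytic densities.

*AMS subject classification:* 62G07, 41A15.

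*Key words and phrases:* Density estimation, spline projection kernel, variable knots, superconvergence.

## 1. Introduction

This paper concerns the limits of knot placement as a way of reducing bias. Let $\xi_j$, $j\in\mathbb Z$, be strictly increasing knots with $\xi_j\to\pm\infty$ as $j\to\pm\infty$. Let $K(x,y)$ be the kernel of the $L_2$ projection onto the square integrable splines of order $d\ge2$ with these knots. A density $f$ is estimated from a sample by
$$\hat f(x)=\frac1n\sum_{i=1}^nK(x,X_i).\tag{1.1}$$

Two earlier papers suggest the question. Huang and Studden (1990) studied (1.1) for knots at equal distance $h$. Their leading bias term is $-f^{(d)}(x)B_d(w)h^d/d!$, where $B_d$ is the Bernoulli polynomial and $w$ is the position of $x$ in its cell. Shifting the knots can thus remove one term of the bias. They also computed the factor $\gamma_1$ by which the kernel decays from cell to cell, and they proposed variable knots with a limiting density. In a different setting, Druskin and Knizhnerman (1999) showed that a three-point difference scheme can be exponentially accurate at one point if the grid is designed for that point.

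We ask whether one knot sequence can remove every term of the bias. Say that $K(x,\cdot)$ has *infinite order* if
$$\int K(x,y)p(y)\,dy=p(x)\quad\text{for every polynomial }p,$$
the integrals converging absolutely. Convolution kernels of this kind are familiar (Devroye, 1992). Here the kernel must be a projection kernel of fixed degree, and only the knots are free.

For gaps that follow a power law, the answer is governed by $\gamma_1$. Put
$$a=\log\frac1{|\gamma_1|},\qquad \alpha_d=\frac{\pi}{2\arctan(\pi/a)}.\tag{1.2}$$
Gaps asymptotic to $c|j|^{\alpha-1}$ permit infinite order when $\alpha>\alpha_d$ and exclude it when $\alpha<\alpha_d$.

Section 2 collects the properties of the kernel that we need. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 describes the knots. The appendix contains the proofs.

## 2. The kernels for unequal knots

Let $N_j$ be the B-spline on $[\xi_j,\xi_{j+d}]$, normalized by $\sum N_j=1$. Let $M_j$ be its multiple with integral one, and put $G_{ij}=\int N_iM_j$. On an interval or half-line, each endpoint counts as a $d$-fold knot. The letters $c,C$ denote positive constants that may change.

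**Property 1** (de Boor; see DeVore and Lorentz, 1993, Chapter 5). If $s=\sum c_jN_j$ and $S_j=\operatorname{supp}N_j$, then $|c_j|\le C_d|S_j|^{-1/2}\|s\|_{L_2(S_j)}$.

**Property 2** (de Boor, 1976; Demko, 1977). For any knots and fixed $x$, the $L_2$ norm of $K(x,\cdot)$ on $[\xi_j,\xi_{j+1}]$ is at most $C\kappa^{|j|}$, where $\kappa<1$ depends only on $d$.

If $\xi_j=O(|j|^\alpha)$, summing over cells gives
$$\int|K(x,y)|\,|y-x|^m\,dy\le(Cm^\alpha)^m,\qquad m\ge1.\tag{2.1}$$
The kernel then reproduces polynomials of degree less than $d$, because their B-spline coefficients grow polynomially.

**Property 3.** For integer knots put $\mathcal G(\zeta)=\sum_lG_{0l}\zeta^l$. This function is positive on $|\zeta|=1$. Its zeros are simple and equal $\gamma_l^{\pm1}$, where $-1<\gamma_1<\dots<\gamma_{d-1}<0$ (Schoenberg, 1973).

Suppose the ratio of adjacent gaps tends to one. Then the recurrence $\sum_jG_{ij}b_j=0$ has these limiting coefficients, and its extreme coefficients are nonzero. By the theorems of Poincaré and Perron (Elaydi, 2005, Chapter 8), for each nonzero solution the ratio $b_{j+1}/b_j$ tends to a zero of $\mathcal G$, and every zero occurs. In particular, the coefficients of $K(x,\cdot)$ are at most $e^{-a|j|+o(|j|)}$ in modulus.

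**Property 4.** $0<\alpha_d-\dfrac{2d}{2d-1}=O(9^{-d})$.

| $d$ | $\gamma_1$ | $2d/(2d-1)$ | $\alpha_d$ |
|---|---|---|---|
| 2 | −.267949 | 1.33333 | 1.33816 |
| 3 | −.430575 | 1.20000 | 1.20023 |
| 4 | −.535280 | 1.14286 | 1.14287 |

## 3. Asymptotics

**Theorem 1.** For every $d\ge2$ and $\alpha>\alpha_d$ there are knots, symmetric about 0, such that $\xi_{j+1}-\xi_j\sim\alpha|j|^{\alpha-1}$ as $|j|\to\infty$ and $K(0,\cdot)$ has infinite order.

**Theorem 2.** There is no $x$ at which $K(x,\cdot)$ has infinite order if either

(a) $\xi_{j+1}-\xi_j\sim c|j|^{\alpha-1}$ as $|j|\to\infty$, with $0<\alpha<\alpha_d$; or

(b) $\xi_j=O(|j|^\alpha)$, with $\alpha<2d/(2d-1)$.

Part (b) comes from an inequality valid for all knots. Write
$$\mathcal B(g)=g(0)-\int K(0,y)g(y)\,dy,\qquad V=K(0,0)=\int K(0,y)^2dy.$$

**Theorem 3.** Let $q>2d-1$. There is $\omega_0=\omega_0(d,q)>0$ with the following property. For any knots and any $0<\Omega\le\omega_0V$, some real entire function $g$ of exponential type at most $\Omega$ satisfies
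$$|g(y)|\le(1+\Omega^2y^2)^{-1}\ \text{ on }\mathbb R,\qquad|\mathcal B(g)|\ge\exp\{-(V/\Omega)^q\}.$$

Let $\mathcal A$ be the class of densities that extend analytically to $|\operatorname{Im}z|<1$ with modulus at most one. Put
$$R_n=\inf_\xi\sup_{f\in\mathcal A}E(\hat f(0)-f(0))^2,$$
the infimum being over all nonrandom knot sequences.

**Theorem 4.** (a) Use the knots $h\xi_j$, with $\xi$ from Theorem 1. For every integer $s\ge1$ and every density with $f$ and $f^{(s)}$ bounded,
$$E(\hat f(0)-f(0))^2\le C_s\|f^{(s)}\|_\infty^2h^{2s}+\frac{C\|f\|_\infty}{nh}.$$

(b) If $0<\alpha'<2d/(2d-1)$ and $\alpha>\alpha_d$, then for large $n$
$$c\,\frac{(\log n)^{\alpha'}}n\le R_n\le C\,\frac{(\log n)^{\alpha}}n .$$

Thus one knot sequence, suitably rescaled, gives the rate $n^{-2s/(2s+1)}$ at 0 for every $s$. For quadratic splines, the best power of $\log n$ lies between 1.2 and 1.2003.

## 4. Comparison with earlier results

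The pointwise bias results of Huang and Studden (1990), Zhou, Shen and Wolfe (1998) and J. Z. Huang (2003) stop at order $h^d$. Superconvergence theory gains one more power of $h$ for the values of the projection, at zeros of the leading error or at centers of symmetry. See Wahlbin (1995), Schatz, Sloan and Wahlbin (1996), and Yang and Zhang (2026). Theorem 1 gains all powers at once.

The knots $h\xi_j$ have limiting density proportional to $|y|^{-(1-1/\alpha)}$. Theorems 1 and 2(a) therefore identify the pole that such a knot density needs. Its critical order $1-1/\alpha_d$ is slightly above $1/(2d)$.

The gain is necessarily local. On each cell, $x^d-\int K(x,y)y^d\,dy$ is a monic polynomial of degree $d$, so it vanishes at no more than $d$ points.

We do not settle the case $\alpha=\alpha_d$. For irregular knots, we do not close the interval between $2d/(2d-1)$ and $\alpha_d$.

## 5. Variable knots

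The construction has two parts. Exponentially small displacements of the distant knots remove all but finitely many moments. A finite set of central knots removes the rest. The central knots are very uneven, and no practical claim is made for the constants.

An *inner family* is a family of symmetric finite sets of simple knots in $(-1,1)$, depending continuously on a point $s$ of a closed cube. We require that its kernels $k_s=K(0,\cdot)$, for projection on $[-1,1]$, satisfy $k_s(1)\ne0$.

An *outer sequence* consists of simple knots in $[t_*,L)$, where $t_*>0$ and $L=1$ or $\infty$. Outer splines are defined on $[0,L)$. We *join* the two by using, on $(-L,L)$,

- the inner knots multiplied by $\eta$;
- the knots $\pm\eta(1+i\epsilon)$, $0\le i<d$;
- the outer knots and their negatives.

Put $\eta'=\eta(1+(d-1)\epsilon)$, and let $k=K(0,\cdot)$ be the joined kernel.

**Lemma 1.** There is $c_d>0$ such that the following hold for small $\eta,\epsilon$, with constants depending only on the inner family and $t_*$.

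(a) $\eta k(\eta y)=k_s(y)+O(\epsilon)$ on $[-1,1]$, and $|k|\le C/\eta$ on $[-\eta',\eta']$.

(b) On $[\eta',L)$ we have $k=-\epsilon c_dk_s(1)\tilde k$, where $\tilde k$ is an outer spline and, for every outer spline $g$,
$$\int_0^L\tilde kg=g(0)+O(\epsilon+\eta)\|g\|_{L_2(0,t_*)}.$$

**Lemma 2.** For every $m$ there is an inner family with one parameter $s_i$ for each $i$ with $d\le2i\le2m$, such that $\int k_s(y)y^{2i}dy$ is positive on one face $s_i=\text{const}$ of the cube and negative on the opposite face.

For $w>0$, let $\mathcal H_N$ be the completion of the real even polynomials divisible by $y^{2N}$ in the norm
$$\|p\|^2=\int_0^\infty g_p(u)^2du,\qquad g_p(u)=p(u^\alpha)e^{-wu}.$$
Given outer knots $t_j(z)$ on the half-line and $v\in\mathbb R^d$, let $k_{z,v}$ be the $L_2$ spline whose inner products with the first $d$ B-splines $N_i$ form the vector $v$, and with all others are zero. The choice $v^0=(1,0,\dots,0)$ gives the kernel at the endpoint 0.

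**Lemma 3.** Let $\alpha>\alpha_d$. There are $w>0$, $N\ge d$, a closed ball $Z\subset\ell_2$ about 0, and outer knots
$$t_j(z)=t_j+z_j\theta_j(t_{j+1}-t_j),\qquad z\in Z,$$
with $t_{j+1}-t_j\sim\alpha j^{\alpha-1}$, $\theta_j\to0$, and $\theta_j=0$ for $j\le2d$, such that the following hold.

(a) $|p(y)|\le C\|p\|\,|y|^{2N}$ for $p\in\mathcal H_N$ and complex $|y|\le1$.

(b) There is a continuous map $(v,R)\mapsto z\in Z$, defined near $(v^0,0)$ in $\mathbb R^d\times\mathcal H_N^*$, for which $\int_0^\infty k_{z,v}\,p+R(p)=0$ for all polynomials $p\in\mathcal H_N$.

## Appendix

**Proof of Property 4.** By Poisson summation, $\mathcal G(-e^{-t})$ is a positive multiple of $\sum_{l=1,3,\dots}\operatorname{Re}(l+it/\pi)^{-2d}$. Put $\theta=\arctan(t/\pi)$. The sum is positive for $0\le2d\theta\le\pi/2$.

If $2d\theta=\pi/2+s$ with $0<s\le\pi/2$, the first term is at most $-\frac14\sin s$, and the others total at most $2\cdot9^{-d}$. So the first zero $t=a$ has $0<\theta-\pi/(4d)=O(9^{-d})$. At this zero, $\alpha_d=(1-2\theta/\pi)^{-1}$. ∎

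**Proof of Lemma 1.** The $d$ powers $(x-i)^{d-1}$, $0\le i<d$, form a basis of the polynomials of degree less than $d$. Hence any two such polynomials are the left and right pieces of exactly one spline with knots $0,\dots,d-1$. Let $H$ be the spline that joins 0 to 1. It is the integral of a B-spline, so $c_d=\int H(1-H)>0$.

It follows that even joined splines correspond bijectively to pairs $(g_1,g_2)$, where $g_1$ is an even inner spline and $g_2$ an outer spline. The joined spline is $g_1(y/\eta)$ on $[-\eta,\eta]$ and $g_2$ on $[\eta',L)$. At $y=\eta(1+\epsilon x)\in[\eta,\eta']$ it equals
$$g_1(1)(1-H(x))+g_2(0)H(x)+O(\epsilon\|g_1\|+\eta\|g_2\|_*),$$
where $\|\cdot\|_*$ is the norm of $L_2(0,t_*)$.

The kernel $k$ is even. Let it correspond to $(k_1/\eta,k_2)$. Testing it against $(g,0)$ and $(0,g)$ gives
$$\int_{-1}^1k_1g=g(0)+O(\epsilon\|k_1\|+\epsilon\eta\|k_2\|)\|g\|,$$
$$\int_0^Lk_2g=-\epsilon c_dk_1(1)g(0)+O(\epsilon(\epsilon+\eta)\|k_1\|+\eta\|k_2\|)\|g\|_*.$$
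Taking $g=k_2$ in the second equation shows $\|k_2\|\le C\epsilon\|k_1\|$. The first then gives $\|k_1\|\le C$ and $k_1=k_s+O(\epsilon)$. Substituting these bounds proves (a) and (b). ∎

**Proof of Lemma 2.** If $2m<d$, use no knots. In terms of Legendre polynomials, the Christoffel–Darboux formula gives $K(0,1)=\frac d2(P_{d-1}(0)-P_d(0))\ne0$.

Now let $2m\ge d$. Let $k^\sigma$ be the kernel at 0 for splines on $[0,1]$ with the single knot $\sigma$. We need two facts about it.

First, $k^\sigma(1)\ne0$. This number is the corner entry of the inverse Gram matrix of the B-splines $N_1,\dots,N_{d+1}$. Up to sign, its cofactor is
$$\int_{x_1<\dots<x_d}\det[N_i(x_l)]\,\det[N_{i+1}(x_l)]\,dx,\qquad 1\le i,l\le d.$$
Both determinants are nonnegative by total positivity. By the Schoenberg–Whitney theorem, both are positive when $0<x_1<\sigma<x_d<1$.

Second, $\nu(\sigma)=\int_0^1k^\sigma(y)y^{2m}dy$ takes both signs. Let $P$ be projection onto polynomials of degree less than $d$, and let $r=y^{2m}-Py^{2m}$. Orthogonality gives $r$ at least $d$ zeros in $(0,1)$. Rolle's theorem allows at most $d$ in $[0,1]$. Hence $r(0)\ne0$. For any nonpolynomial spline $\phi$ in the space,
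$$\nu(\sigma)=-r(0)+\frac{\langle r,\phi\rangle(\phi-P\phi)(0)}{\|\phi-P\phi\|^2}.$$
Take $\phi=((y-\sigma)/(1-\sigma))_+^{d-1}$ as $\sigma\to1$, and $\phi=(1-y/\sigma)_+^{d-1}$ as $\sigma\to0$. If $l$ is the length of the support, then $\int\phi=l/d$, $\int\phi^2=l/(2d-1)$ and $\|P\phi\|_\infty=O(l)$. The two limits of $\nu$ are therefore $-r(0)$ and $r(0)(d-1)/d$. Fix $[\sigma_0,\sigma_1]\subset(0,1)$ with $\nu(\sigma_0)\nu(\sigma_1)<0$.

Join the family for $m-1$ to the outer knot $s_m\in[\sigma_0,\sigma_1]$, with $\epsilon=\eta^{2m-1}$. By Lemma 1, uniformly as $\eta\to0$,
$$\eta^{-2i}\!\int ky^{2i}\to\int k_sy^{2i}\quad(0<i<m),\qquad\epsilon^{-1}\!\int ky^{2m}\to-2c_dk_s(1)\nu(s_m).$$
Also $k(1)/\epsilon\to-c_dk_s(1)k^{s_m}(1)\ne0$. Since $k_s(1)$ has constant sign, a small fixed $\eta$ completes the induction. ∎

**Proof of Lemma 3.** Put $\rho=1/\alpha$, $\varphi=\pi\rho/4$ and $\beta=w\tan(\pi\rho/2)$. The hypothesis says that $a\tan(\pi\rho/2)<\pi$. So we can fix $\delta>0$ such that
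$$2\delta<(\pi-\beta-\delta)\tan\varphi\quad\text{for all }w\in(a,a+\delta).\tag{A.1}$$
If $d>2$, we also require $e^{-a-\delta}>|\gamma_2|$. The value of $w$ in this interval is chosen in Step 5.

*Step 1: the unperturbed knots.* Let $\tau_j=\Gamma(j+\alpha)/\Gamma(j)$ for $j\ge1$. Let $K^+$ be the kernel on $[0,\infty)$ for these knots. The functions $K^+(x,\cdot)$, $0\le x<\tau_1$, span the orthogonal complement $\mathcal N$ of the splines vanishing on $[0,\tau_1]$.

By Property 3, some element of $\mathcal N$ has coefficient ratio tending to $\gamma_1$. Hence there is a nonzero functional $\ell$ on $\mathcal N$ that vanishes on the subspace of elements with faster exponential decay. Then $Q(x)=\ell(K^+(x,\cdot))$ is a nonzero polynomial.

For small $x_0>0$, let $k^{x_0}$ be the kernel at $x_0$ for projection on $[x_0,\infty)$, continued polynomially to 0. Testing against splines shows that
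$$k^{x_0}=K^+(x_0,\cdot)+\int_0^{x_0}k^{x_0}(x)K^+(x,\cdot)\,dx.$$
Thus $\ell(k^{x_0})=Q(x_0)+O(\int_0^{x_0}|Q|)$, which is nonzero for small $x_0$.

Fix such an $x_0$ and put $t_j=\tau_j-x_0$. The endpoint kernel $k^0=\sum b_jM_j$ for these knots has $b_{j+1}/b_j\to\gamma_1$. Moreover $t_{j+1}-t_j=\alpha\tau_j/j\sim\alpha j^{\alpha-1}$ and $t_j^\rho=j+c_0+o(1)$, with $c_0=(\alpha-1)/2$.

*Step 2: estimates for polynomials.* For an even polynomial $p$, the function
$$p(t)(-it)^{(\rho-1)/2}\exp\{-w(-it)^\rho/\cos(\pi\rho/2)\}$$
lies in the Hardy space $H^2$ of the upper half-plane, with norm $(2/\rho)^{1/2}\|p\|$. Its modulus is therefore at most $C\|p\|(\operatorname{Im}t)^{-1/2}$. Reflecting and averaging over discs bounds $p$ by $C\|p\|$ on each compact set. The Schwarz lemma now gives (a). We also obtain
$$|p(u^\alpha)|\le C\|p\|e^{w\operatorname{Re}u+\beta|\operatorname{Im}u|},\qquad\varphi/2\le|\arg u|\le2\varphi.\tag{A.2}$$

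Let $p_N\in\mathcal H_N$ be polynomials of norm one, with $N\to\infty$. Extend $g_N=g_{p_N}$ by zero to $u<0$. We claim that
$$g_N\to0\text{ weakly},\qquad\int_{|\omega|>\pi}|\hat g_N(\omega)|^2d\omega\to0.\tag{A.3}$$
By the Schwarz lemma, $p_N\to0$ locally uniformly in the plane. This proves the first assertion.

For $\omega\ge\pi$, rotate the path in $\int_0^\infty g_N(u)e^{i\omega u}du$ to $\arg u=\varphi$. By (A.2), this integral is at most $C/(\omega-\beta)$ and tends to zero. Dominated convergence, and conjugation for negative $\omega$, prove the second assertion.

*Step 3: the functional $\Theta_0(p)=\int_0^\infty k^0p$ is bounded on $\mathcal H_0$.* The number $G_{i,i+l}$ is an affine invariant rational function of the nearby knots, and $\tau_{i+1}/\tau_i=1+\alpha/i$. So $G_{i,i+l}$ is rational in $i$ for large $i$.

Clear denominators in the recurrence for $b_j$. It follows that $Y(\zeta)=\sum_{j\ge1}b_j\zeta^j$ satisfies a linear differential equation whose coefficients and right side are Laurent polynomials. Its leading coefficient is a power of $\zeta$ times $\mathcal G(\zeta)$, so all its finite singular points lie in $(-\infty,0]$. The series converges for $|\zeta|<e^a$. Hence $Y$ extends analytically to $\mathbb C\setminus(-\infty,-e^a]$.

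In Cauchy's formula for $b_j$, use the circle $|\zeta|=e^{a+2\delta}$, indented along $\arg(-\zeta)=\pm\delta$ to radius $e^{a-\delta}$. This gives
$$b_j=(-1)^jB(j)+O(e^{-(a+2\delta)j}),\qquad B(u)=\frac1{2\pi i}\int_{\text{indentation}}Y(\zeta)(-\zeta)^{-u}\frac{d\zeta}\zeta .$$
For $\operatorname{Re}u\ge0$ we have $|B(u)|\le Ce^{-(a-\delta)\operatorname{Re}u+\delta|\operatorname{Im}u|}$. Since $|\int M_jp|\le Ce^{wj}\|p\|$, the remainder terms, and any finite number of initial terms, contribute a bounded functional.

By the Hermite–Genocchi formula, $\int M_jp=\bar p(j)$ for $j\ge1$, where $\bar p(u)$ is the average of $p(\sum_{i=0}^d\lambda_it(u+i))$ over the simplex and $t(u)=\Gamma(u+\alpha)/\Gamma(u)-x_0$. By Stirling's formula, the arguments of $p$ have the form $(u+O(1))^\alpha$.

The residue theorem expresses a tail of $\sum(-1)^jB(j)\bar p(j)$ as the integral of $B(u)\bar p(u)/(2i\sin\pi u)$ along two rays. These leave a large half-integer at angles $\pm\varphi$. By (A.2) and the bound on compact sets, the integrand is at most
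$$C\|p\|\exp\{2\delta\operatorname{Re}u-(\pi-\beta-\delta)|\operatorname{Im}u|\}.$$
This is integrable by (A.1), so $\Theta_0$ is bounded. By (A.3), its norm on $\mathcal H_N$ tends to zero as $N\to\infty$.

*Step 4: moving the knots.* Fix $J>2d$ such that $b_j\ne0$ for $j\ge J$, and index $z$ by $j\ge J$. Put $\theta_j=1/(b_je^{wj})$ for $j\ge J$, and $\theta_j=0$ otherwise. These numbers decay exponentially.

Let $G(z)$ be the matrix for the moved knots, and let $\ell_{2,w}=\{r:\sum r_j^2e^{2wj}<\infty\}$. We seek the coefficients of $k_{z,v}$ in the form $Ab+r$, with $A\in\mathbb R$ and $r\in\ell_{2,w}$. The equation is
$$G(z)r+A\{v^0+(G(z)-G(0))b\}=v.\tag{A.4}$$

On $\ell_{2,w}$, the operator $G(0)$ is a compact perturbation of a Toeplitz operator. The symbol is $\mathcal G$ on $|\zeta|=e^w$, and it has winding number $\pm1$. Also $G(0)$ is injective, since an $L_2$ spline orthogonal to all B-splines is zero. So its index is $-1$.

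At $z=0$, the left side of (A.4) is thus an operator of index zero in $(A,r)$. It is injective because $b\notin\ell_{2,w}$. Hence it is invertible.

Since $d\ge2$, a B-spline is a $C^1$ function of its simple knots, with values in $L_2$. This holds uniformly after rescaling each support, because the rescaled knots converge to equi-spaced ones. Moreover $b_i\theta_je^{wi}$ is bounded when $i-j$ is bounded. Therefore $G(z)$, and $(G(z)-G(0))b\in\ell_{2,w}$, are $C^1$ in $z$. So is the solution $(A,r)$, which equals $(1,0)$ at $(0,v^0)$.

Let $(Uk)(u)=\alpha u^{\alpha-1}e^{wu}k(u^\alpha)$, so that $\int kp=\int(Uk)g_p$. Writing $M_j^z$ for the moved B-splines, we have
$$k_{z,v}-Ak^0=\sum r_jM_j^z+A\sum b_j(M_j^z-M_j).$$
The same bounds show that $U(k_{z,v}-Ak^0)$ is $C^1$ with values in $L_2(0,\infty)$. Together with Step 3, this shows that
$$\Theta(z,v):p\mapsto\int_0^\infty k_{z,v}\,p$$
is a $C^1$ map into $\mathcal H_0^*$ near $(0,v^0)$.

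*Step 5: the derivative.* We first compute on the integer knots. Take $\sum\gamma_1^jM_j$ and move the knot 0, keeping the coefficients fixed. Let $\dot s$ be the derivative of this spline. Let $\kappa_i$ be the derivative of its inner product with the moving $N_i$. Both $\dot s$ and $(\kappa_i)$ have compact support.

Solve $Gr=-\kappa$ in $\ell_{2,w}(\mathbb Z)$, and put $\psi=\dot s+\sum r_jM_j$. Then $e^{wu}\psi(u)$ decays exponentially in both directions. On $\operatorname{Re}\zeta=w$,
$$\int\psi e^{\zeta u}du=\Lambda(\zeta):=\int\dot se^{\zeta u}du-\frac{\sum\kappa_ie^{\zeta i}}{\mathcal G(e^\zeta)}\int M_0e^{\zeta u}du .$$
The function $\Lambda$ is meromorphic and does not depend on $w$. It is not identically zero, because $\psi^{(d-2)}$ has the nonzero jump $-(1-1/\gamma_1)^d$ at 0. We choose $w\in(a,a+\delta)$ so that $\Lambda$ has no zero on $w+i[-\pi,\pi]$.

Return to the knots $t_j$. The banded operators obtained by differentiating in Step 4 have entries converging to their integer-knot values. They are thus compact perturbations of half-line convolution operators. Modulo compact operators, products and Fredholm inverses of such operators are computed from their symbols. The term involving the derivative of $A$ has rank one.

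Consequently the adjoint of $\mathcal D=\partial_z\Theta(0,v^0)$ differs by a compact operator from
$$p\mapsto\Big(\int g_p(u)\,e^{w(u-j)}\psi(u-j-c_0)\,du\Big)_{j\ge J}.\tag{A.5}$$
Including the indices $j<J$ adds only a Hilbert–Schmidt operator.

For a function $g$ with spectrum in $[-\pi,\pi]$, the sampling theorem shows that the full sequence in (A.5) has norm at least $c\min_{|\omega|\le\pi}|\Lambda(w+i\omega)|\,\|g\|$. In view of (A.3), there is therefore $c_1>0$ such that
$$\|\mathcal D^*p\|\ge c_1\|p\|\quad\text{on }\mathcal H_N\text{ for all large }N.$$
So $\mathcal D$, viewed as a map into $\mathcal H_N^*$, has a right inverse $\mathcal Q$ of norm at most $1/c_1$.

*Step 6: solving.* Choose the radius $r_0$ of $Z$ so that $\|\partial_z\Theta-\mathcal D\|\le c_1/2$ for $z\in Z$ and $v$ near $v^0$. Then choose $N\ge d$ so large that Step 5 applies and $\Theta_0$ has norm at most $c_1r_0/4$ on $\mathcal H_N$.

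For $(v,R)$ near $(v^0,0)$, the map $z\mapsto\mathcal Q(\mathcal Dz-\Theta(z,v)-R)$ sends $Z$ into itself and has Lipschitz constant at most $1/2$. Its fixed point depends continuously on $(v,R)$. Applying $\mathcal D$ to the fixed point equation gives (b). ∎

**Proof of Theorem 1.** Take $N$ and $t_j(z)$ from Lemma 3. Join these knots to the family of Lemma 2 with $m=N-1$, using $\epsilon=\eta^{2N-1}$. By Lemma 1(b), $\tilde k=k_{z,v}$ with $v=v^0+O(\eta)$. Thus
$$\int_0^\infty kp=-\epsilon c_dk_s(1)\Big\{\int_0^\infty k_{z,v}\,p+R(p)\Big\},$$
where $R$ is integration over $[0,\eta']$ against a function bounded by $C/(\epsilon\eta)$.

By Lemma 3(a), the norm of $R$ on $\mathcal H_N$ is $O(\eta^{2N}/\epsilon)=O(\eta)$. By Montel's theorem, restriction from $\mathcal H_N$ to $C[0,\eta']$ is compact. So for fixed $\eta$ the functionals $R$ lie in a compact set.

For $d\le2i<2N$, put $F_i(s,z)=\eta^{-2i}\int ky^{2i}$. Since $\Theta$ is bounded near $(0,v^0)$, Lemma 1 gives $F_i\to\int k_sy^{2i}$ uniformly as $\eta\to0$. Fix a small $\eta$. After changing signs if necessary, $F_i<0$ on the lower $i$th face of the cube and $F_i>0$ on the upper one. The Gram matrix and its inverse depend continuously on $(s,z)$, and hence so do $v$, $R$ and $F_i$.

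Define a map of the product of the cube and $Z$ into itself as follows. Replace $s_i$ by the point of its interval nearest to $s_i-F_i$. Replace $z$ by the solution in Lemma 3(b) for the current $(v,R)$. This map is continuous and has relatively compact range, so Schauder's theorem gives a fixed point.

At the fixed point, the signs on the faces force every $F_i$ to vanish. The even moments of order at least $2N$ vanish by Lemma 3(b). The odd moments vanish by symmetry, and polynomials of degree less than $d$ are reproduced by Property 2. Since $\theta_j\to0$, the gaps have the stated form. ∎

**Proof of Theorem 3.** Rescale so that $V=1$, and write $k=K(0,\cdot)$. Let $\Delta$ be the supremum of $|\mathcal B(g)|$ over real $g$ of type at most $\Omega$ with $|g(y)|\le(1+\Omega^2y^2)^{-1}$. Fix $\rho<1$ with $2d-1<\rho/(1-\rho)<q$. Then
$$\theta=(1-\rho)\pi/2<\pi/(4d).$$
We use a weighted energy inequality, in the manner of Carleman. All constants are independent of the knots, and $\Omega$ is small.

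*Step 1: a function vanishing at the knots.* Since $k(0)=\|k\|=1$, Property 1 shows that some B-spline whose support contains 0 has support of length at most $C$. Let $E$ solve $E^{(d)}=\delta_0-k$ and vanish at $d$ consecutive knots of this support.

Because $\mathcal B(M_j)=0$, all $d$th divided differences of $E$ on consecutive knots vanish. So $E$ vanishes at every knot. Rolle's theorem and $\|k\|=1$ give $|E(t)|\le C(1+|t|)^d$.

Let $\psi$ be a real even Schwartz function whose Fourier transform is 1 on $[-\frac14,\frac14]$ and vanishes off $[-\frac12,\frac12]$. Put $E_0=E*\Omega\psi(\Omega\,\cdot)$. Write $E_1=E-E_0=F+\bar F$, where $F$ has spectrum in $[\Omega/4,\infty)$.

By Plancherel's theorem, $\|F^{(j)}\|\le C\Omega^{-d}$ for $j<d$. Also $F^{(d)}$ is a fixed multiple of $1/(t+i0)$ plus an $H^2$ function of norm at most $C$. By the definition of $\Delta$,
$$|E_0^{(d)}(t)|\le C\Delta(1+t^2).\tag{A.6}$$

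*Step 2: the weight.* Let $\lambda=\log^2(1/\Omega)$ and $a_j=(j/\lambda)^{1/\rho}$. For a small constant $\sigma>0$, let $M$ be the least integer with $M/a_M\le\sigma\Omega$, and put $T=a_M$. Then $\Omega^{-1}\le M=o(\Omega^{-q})$ and $T\le\Omega^{-C}$. Define
$$\Phi(t)=t^{d+1}\Big(\frac{\sin(t/T)}{t/T}\Big)^{7M}\prod_{j=1}^M\Big(1-\frac{it}{a_j}\Big).$$
This function has type at most $7\sigma\Omega$. The weight $\chi=|\Phi|^2$ extends to an entire function of type at most $14\sigma\Omega$.

We have $\prod_{j\le M}(T/a_j)\le e^{2M}$. With Cauchy's inequalities, this gives for $j\le d$
$$|\Phi^{(j)}(t)|\le e^{CM}\quad(|t|\le2T),\qquad|\Phi^{(j)}(t)|\le C|t|^{d+1}(T/|t|)^{2M}\quad(|t|\ge2T).$$
Where $\lambda|t|^\rho\le1/\sigma$, we have $|\Phi^{(j)}(t)|\le C|t|^{d+1-j}$.

Put
$$m=i\Phi'/\Phi,\qquad m_0(t)=\frac{\pi\rho\lambda}{\sin\pi\rho}(-it)^{\rho-1},\qquad\mu=|m_0|+\Omega .$$
Comparison with an integral gives $\sum_{j\le M}(a_j-it)^{-1}=m_0(t)+O(1/|t|+M/T)$. The $l$th derivative of this sum is $O(|m_0|/|t|^l)$.

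Let $\Gamma=\{t:\lambda|t|^\rho\ge1/\sigma,\ |t|\le2T\}$. On $\Gamma$ we therefore have
$$1/|t|\le C\sigma\mu,\qquad|m-m_0|\le C\sigma\mu,\qquad|m^{(l)}|\le C\sigma\mu^{l+1}\quad(1\le l\le d),\tag{A.7}$$
with $C$ independent of $\sigma$.

*Step 3: an identity.* The function $\chi E$ vanishes at all knots. Its $d$th derivative lies in $L_2$, is orthogonal to every B-spline, and vanishes at 0. Hence
$$0=\mathcal B((\chi E)^{(d)})=\mathcal B((\chi E_0)^{(d)})+\int E_0^{(d)}(\chi E_1)^{(d)}+\int E_1^{(d)}(\chi E_1)^{(d)}.$$
The origin contributes nothing to these integrals, because of the zero of $\chi$.

The first term on the right is $O(\Delta e^{CM})$, since $\chi E_0$ has type at most $\Omega$. The second has the same bound by (A.6).

In the third term substitute $E_1=F+\bar F$. The integral $\int F^{(d)}(\chi F)^{(d)}$ vanishes, because its integrand is the product of the $H^2$ functions $tF^{(d)}/(t+i)$ and $(t+i)(\chi F)^{(d)}/t$. Therefore
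$$I:=\operatorname{Re}\int\overline{F^{(d)}}\,(\chi F)^{(d)}=O(\Delta e^{CM}).\tag{A.8}$$

*Step 4: positivity.* Let $D=-i\,d/dt$ and $u=\Phi F$, and put
$$\mathcal E=\sum_{j=0}^d\int\mu^{2(d-j)}|D^ju|^2<\infty .$$
Direct substitution gives
$$I=\operatorname{Re}\int\overline{(D+m)^du}\;(D+\bar m)^du .$$

Call a term *negligible* if it is at most $C\sigma\mathcal E+\Omega^{-C'}$, with $C$ independent of $\sigma$. By Steps 1 and 2, the parts of the integrals below that lie outside $\Gamma$ are negligible.

Expand $I$, replace $m$ by $m_0$, and integrate by parts until the numbers of derivatives on the two factors differ by at most one. The factor $t^{d+1}$ removes the boundary terms at 0. By (A.7), the replacement error and all terms containing a derivative of $m$ or $m_0$ are negligible. What remains is $\sum_{r=0}^{2d}\binom{2d}rI_r$, with $I_r$ as follows.

For even $r$, since $|\arg m_0|=\theta$,
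$$I_r=\cos(r\theta)\int|m_0|^r|D^{d-r/2}u|^2 .$$

For odd $r$, $I_r=\operatorname{Re}\int\bar m_0^r\,\bar u_r\,Du_r$, where $u_r=D^{d-(r+1)/2}u$. The imaginary part of $\bar u_rDu_r$ is $-(|u_r|^2)'/2$, and its contribution is negligible after one more integration by parts. The real part contributes
$$\cos(r\theta)\operatorname{Re}\int\bar W\,DW,\qquad W=m_0^{r/2}u_r .$$
Here $W,W'\in L_2$. Also $W\in H^2$, because $u_r\in H^2$ and $m_0$ is an outer function. So this integral is nonnegative.

All the cosines are positive, since $2d\theta<\pi/2$. The spectrum of $u$ lies in $[\Omega/8,\infty)$, so $\Omega^{d-j}\|D^ju\|\le C\|D^du\|$. The even terms therefore total at least $c\mathcal E$. Fixing $\sigma$ small and using (A.8), we obtain
$$\mathcal E\le\Delta e^{CM}+\Omega^{-C}.\tag{A.9}$$

*Step 5: conclusion.* Take a smooth $g_0$ with $0\le g_0\le1$, equal to 1 for $|t|\le1/32$ and to 0 for $|t|\ge1/16$. Since $\|k\|=1$,
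$$\tfrac12\le\mathcal B(g_0)=\int E_0^{(d)}g_0+(-1)^d\int E_1g_0^{(d)}.$$
By (A.6), either $\Delta\ge c$, or $F$ has $L_2$ norm at least $c$ on $1/32\le|t|\le1/16$.

On that set $\mu\ge1$. Also $|\Phi|\ge ce^{c\lambda}$ there, because at least $c\lambda$ of the $a_j$ are below $1/32$. So in the second case $\mathcal E\ge ce^{c\lambda}$, which exceeds every fixed power of $1/\Omega$. By (A.9), $\Delta\ge e^{-CM}$ in both cases. Since $M=o(\Omega^{-q})$, the theorem follows. ∎

**Proof of Theorem 2.** Translate $x$ to 0, and suppose that $k=K(0,\cdot)$ has infinite order.

(b) We may assume $\alpha>1$. Let $g$ have type at most $\Omega$ and satisfy $|g|\le1$ on $\mathbb R$. Taylor's formula, Bernstein's inequality and (2.1) give
$$|\mathcal B(g)|\le\Omega^m(Cm^\alpha)^m/m!\le(C\Omega m^{\alpha-1})^m.$$
A suitable choice of $m$ makes this at most $\exp(-c\,\Omega^{-1/(\alpha-1)})$. Since $1/(\alpha-1)>2d-1$, this contradicts Theorem 3 as $\Omega\to0$.

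(a) By (b) we may assume $\rho=1/\alpha<1$. The number of knots in $[0,t]$, and in $[-t,0]$, is asymptotic to $\Lambda t^\rho$ for some $\Lambda>0$.

Let $c_j$ be the jump of $k^{(d-1)}$ at $\xi_j$. Integration by parts gives $\sum c_jp(\xi_j)=(-1)^dp^{(d)}(0)$ for every polynomial $p$. So the masses $\nu_j=c_j\xi_j^{d+1}$ annihilate all polynomials. By Property 3,
$$|\nu_j|\le\exp\{-(a\Lambda-o(1))|\xi_j|^\rho\}.$$
Put $F(z)=\sum\nu_j/(z-\xi_j)$. For every polynomial $p$,
$$p(z)F(z)=\sum\frac{\nu_jp(\xi_j)}{z-\xi_j}.\tag{A.10}$$

Given $0<A<a\Lambda$, choose $\lambda$ so that $Q(z)=\prod_{j\ge1}(1-iz(\lambda/j)^\alpha)$ satisfies
$$\log Q(z)\sim A(-iz)^\rho/\cos(\pi\rho/2)$$
in the closed upper half-plane. This is possible by comparing the sum with an integral. On the real line the partial products are bounded by $|Q(t)|=\exp\{(A+o(1))|t|^\rho\}$. So (A.10) holds for $Q$ as well. Letting $A\uparrow a\Lambda$, and using conjugation for $y<0$, we get
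$$\limsup_{|y|\to\infty}|y|^{-\rho}\log|F(iy)|\le-\frac{a\Lambda}{\cos(\pi\rho/2)}.$$

The product $\Pi(z)=\prod_{\xi_j\ne0}(1-z/\xi_j)$ satisfies
$$\log|\Pi(iy)|\sim\Lambda\int_0^\infty\log(1+y^2/t^2)\,d(t^\rho)=\frac{\pi\Lambda|y|^\rho}{\sin(\pi\rho/2)}.$$
The condition $\alpha<\alpha_d$ says that $a\tan(\pi\rho/2)>\pi$. So $\Pi F$ tends to zero along the imaginary axis.

The function $\Pi F$ is entire and bounded by $C\prod_{\xi_j\neq0}(1+|z/\xi_j|)$, so its order is less than one. By the Phragmén–Lindelöf theorem it vanishes identically. Hence $c_j=0$ whenever $\xi_j\ne0$. Then $k$ is a square integrable polynomial on each half-line, so $k=0$. This contradicts $\int k=1$. ∎

**Proof of Theorem 4.** For the knots $h\xi_j$, the kernel at 0 is $h^{-1}K(0,y/h)$. Taylor's formula and (2.1) bound the bias by $\|f^{(s)}\|_\infty(Chs^\alpha)^s/s!$. The variance is at most $\|f\|_\infty K(0,0)/(nh)$. This proves (a).

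For $f\in\mathcal A$ we have $\|f^{(s)}\|_\infty\le s!$. Taking $s=\lceil\log n\rceil$ and $h=1/(eCs^\alpha)$ gives the upper bound in (b).

For the lower bound, take any knots and write $k=K(0,\cdot)$. Let $f_0(y)=2/(\pi(4+y^2))$, whose modulus in the strip is at most $2/(3\pi)$. There are three cases.

*Case 1: $V\ge(\log n)^{\alpha'}$.* The reproducing property gives $N_j(0)\le(V|S_j|)^{1/2}$. Expand $k(0)$ in B-splines and apply Property 1, treating supports shorter and longer than one separately. This yields
$$V=k(0)\le C\sqrt V\,\big(\|k\|_{L_2(-1,1)}+1\big).$$
Hence $\int k^2f_0\ge cV$ for large $n$. Since $(\int kf_0)^2\le2\mathcal B(f_0)^2+2$, the risk at $f_0$ is at least $(cV-2)/n$.

*Case 2: $V\le c_0$, a small constant.* Then $|\int kf_0|\le f_0(0)/2$, and the risk is bounded away from zero.

*Case 3: $c_0<V<(\log n)^{\alpha'}$.* Choose $q>2d-1$ with $\alpha'<1+1/q$, and put $\Omega=V(\frac18\log n)^{-1/q}$. Then $c/\log n\le\Omega=o(\log n)$. Theorem 3 gives $g$ with $|\mathcal B(g)|\ge n^{-1/8}$.

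For large $n$, the function $f_0+n^{-1/8}g$ is positive. Its integral tends to one, and $|g|\le e^\Omega$ in the strip. So its normalization $f_1$ belongs to $\mathcal A$. By linearity, one of $f_0,f_1$ has bias at least $cn^{-1/4}$, and its risk is at least $cn^{-1/2}$. ∎
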